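# FUNCTIONAL LINEAR MODEL WITH NULL SUB-REGIONS: MINIMAX LOCATION AND ORACLE EFFICIENCY WITH ARBITRARILY MANY KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove an Oracle property for locally sparse functional linear regression with a compact covariance operator. The predictor may be nonstationary and non-Gaussian. It satisfies a moment condition, and its covariance is a smooth elliptic operator of order $-2s$, a class that includes all Matérn covariances. The coefficient function is supported on finitely many interior intervals, has one sign on each, and vanishes to order $\alpha$ at their endpoints. A two-stage Lasso, tuned with $\alpha$ and $s$, locates the null region at the minimax rate $n^{-1/(2\alpha+2s+1)}$, with no logarithmic loss. After a linear bias correction, it estimates smooth linear functionals with the efficient variance of the model in which the null region is known. Its local averages are asymptotically normal on the non-null region. The number of knots must exceed a power of $n$, but it has no upper limit and may be infinite. Under an irrepresentable condition, which Ornstein–Uhlenbeck predictors satisfy, one stage suffices. A modification allows sign changes inside the intervals.

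*Key words and phrases:* Functional linear regression, Lasso, minimax rate, null region, obstacle problem, Oracle property.

## 1. Introduction

Consider $n$ independent observations from the model
$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+e_i, \tag{1.1}$$
where the centered curves $X_i$ are fully observed and the errors $e_i\sim N(0,\sigma^2)$ are independent of them. Suppose that the support $S$ of $\beta$ is a finite union of intervals, which we call windows. The null region is $\mathcal T=[0,1]\setminus S$. Zhou, Wang, and Wang (2013) sought an estimator with the Oracle property: it should find $\mathcal T$, and then perform as well as if $\mathcal T$ had been given. They also described a conflict. Locating $\mathcal T$ precisely takes many knots, and many knots make estimation unstable.

Their theorem rests on a design condition that excludes every fixed square-integrable predictor. For B-splines on $k$ equally spaced knots that sum to one, the Cauchy–Schwarz inequality gives $\sum_j(\int XB_j)^2\le Ck^{-1}\int X^2$. The Gram matrix therefore has trace $O_p(1/k)$, whereas their condition $A_8$ requires each of its eigenvalues to be at least $c/k$.

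Much related work exists. James, Wang, and Zhu (2009) introduced $L_1$ methods for interpretable coefficient functions. Lin et al. (2017) proposed a one-stage functional SCAD estimator, with theory that restricts the growth of the number of knots. Hall and Hooker (2016) and Guan, Lin, and Cao (2020) estimated a truncation point consistently, and Park, Ahn, and Jeon (2022) used an $L_1$ penalty for sparse functional discrimination. Koltchinskii and Minsker (2014) analyzed the Lasso over a continuum of time points for realistic predictors; their bounds concern prediction. Duval and Peyré (2015) showed that a minimal-norm dual certificate governs the support of the Lasso over measures, with exact recovery results for finitely many spikes. Neumann (1997) and Goldenshluger, Tsybakov, and Zeevi (2006) found minimax rates for a change-point seen through a known convolution. We know of no published result that gives both the optimal rate for the null region and Oracle efficiency in (1.1).

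We obtain both by convex programming, for predictors of finite smoothness and coefficient functions that vanish to a known order at the ends of their windows. Three points stand out.

* There is no conflict between knots and accuracy. The support of the estimator attains the minimax rate however fine the knots become.
* The Oracle property holds for functionals whose variance depends on the null region to first order, such as the total effect $\int\beta$.
* Under an irrepresentable condition, one unweighted Lasso fit finds the null region at the optimal rate and also gives centered normal limits at non-null points. In finite dimensions, selection and efficient estimation by the Lasso call for incompatible tuning (Zou (2006)).

The optimality conditions of the Lasso bound the correlation between the residuals and $X(t)$ by the penalty level. We show that on a window this correlation stays extremely close to its bound, because a dip would cost an amount proportional to $|\beta|$. The sign of $\beta$ thus provides the stability that a small number of knots was meant to provide. The argument adapts energy methods for dead cores of elliptic equations (Bernis (1984)) to a nonlocal problem with noise. Controlling the spacing of the selected knots resembles the gap problem of Balabdaoui and Wellner (2007).

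Section 2 defines the estimator, and Section 3 states its properties. Section 4 gives examples, and Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

## 2. Estimating the Coefficient Function and Its Null Region

Write $\langle g,\mu\rangle=\int g\,d\mu$, identifying a function with the measure having that density. Let $d(t)$ be the distance from $t$ to the boundary of $S$. Two exponents describe the problem.

* The covariance operator $\Gamma$ of $X$ behaves at small scales like $a(t)^{-1}(1-\partial^2)^{-s}$, where $s>1/2$ and $\partial=d/dt$.
* On each window, $\beta$ has one sign and $c_0d^\alpha\le|\beta|\le C_0d^\alpha$, where $\alpha>0$.

All windows and null intervals have length at least $\ell_0$. For a fixed $c_\lambda>0$, put
$$h=n^{-1/(2\alpha+2s+1)},\qquad \lambda=c_\lambda h^{\alpha+s},\qquad \delta=1/\log n .$$

Let $B_j$ be the B-splines of a fixed degree on $k$ equally spaced knots, scaled to integrate to one. Given a closed set $N\subset[0,1]$ and a continuous weight $w>0$, the weighted Lasso minimizes
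$$\frac1{2n}\sum_{i=1}^n\big(Y_i-\langle X_i,\mu\rangle\big)^2+\lambda\sum_j|\mu_j|\langle w,B_j\rangle \tag{2.1}$$
over $\mu=\sum_j\mu_jB_j$, using only the $B_j$ supported in $N$. When $k=\infty$, $\mu$ ranges over the signed measures on $N$, and the penalty is $\lambda\int w\,d|\mu|$. Any minimizer may be used. For a kernel $J$ we write $J_b=b^{-1}J(\cdot/b)$.

### 2.1. Initial estimate

Let $\tilde\mu$ solve (2.1) with $w\equiv1$ and $N=[0,1]$. Let $\Phi$ be a smooth even probability density supported in $[-1,1]$. Form the set
$$\{t\in[0,1]:|\tilde\mu*\Phi_{\delta^2}(t)|\ge\delta^{3\alpha/2}\},$$
fill its holes of length at most $\delta$, and call the result $\hat S$. As in Zhou, Wang, and Wang (2013), this stage over-estimates the null region. It needs only logarithmic accuracy.

### 2.2. Refinement and function estimation

Let $\hat\mu_\lambda$ solve (2.1) with
$$N=\{t:\operatorname{dist}(t,\hat S)\le\delta\},\qquad w(t)=\delta^s+\operatorname{dist}(t,\hat S)^s. \tag{2.2}$$
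Matching the exponent of the weight to the smoothness of $X$ removes the need for an irrepresentable condition (Lemma 3). The shrinkage bias is linear in $\lambda$ to first order, so we cancel it by Richardson extrapolation:
$$\mu^*=2\hat\mu_\lambda-\hat\mu_{2\lambda}.$$
Both fits use the same $\hat S$.

The estimated null region $\hat{\mathcal T}$ is the union of the components of $[0,1]\setminus\operatorname{supp}\mu^*$ that are longer than $\delta$. We estimate $\int g\beta$ by $\langle g,\mu^*\rangle$, and $\beta(t)$ by the local average $\langle J_b(\cdot-t),\mu^*\rangle$.

### 2.3. Generalization to windows with sign changes

Sign changes can be removed by adding a known function to $\beta$. This version uses the constants $C_0$ and $\ell_0$.

In Section 2.1, fill all holes shorter than $\ell_0/2$, and label each endpoint of $\hat S$ by the sign of $\tilde\mu*\Phi_{\delta^2}$ there. Move each negative endpoint outward, by a distance between $\delta$ and $2\delta$, to a multiple of $\delta$. Call the resulting set $S^\dagger$, and put
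$$\beta^\dagger(t)=2C_0\operatorname{dist}(t,\mathbb R\setminus S^\dagger)^\alpha .$$
Apply Section 2.2 to the responses $Y_i+\langle X_i,\beta^\dagger\rangle$, with $S^\dagger$ in place of $\hat S$. The positive endpoints are read from the resulting $\hat{\mathcal T}$, and $\mu^*-\beta^\dagger$ estimates $\beta$. The same steps applied to $-Y_i$ give the negative endpoints.

## 3. Oracle Property

Conditions $A_1$–$A_5$ are stated in Appendix A.1. Let $\mathcal B$ be the class of coefficient functions described at the start of Section 2 and defined in $A_3$, and let $d_H$ denote Hausdorff distance. Our first result concerns the null region.

**Theorem 1.** *Assume $A_1$–$A_4$.*

(i) *Uniformly over $\beta\in\mathcal B$, $d_H(\operatorname{supp}\mu^*,S)=O_p(h)$, and the same holds for $\hat\mu_\lambda$. Hence $\hat{\mathcal T}$ has the correct number of intervals with probability tending to 1, and its endpoints have error $O_p(h)$.*

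(ii) *There is $c>0$ such that, for all large $n$, every set estimator $\tilde S$ satisfies*
$$\sup_{\beta\in\mathcal B}P\{d_H(\tilde S,S)\ge h/2\}\ge c,$$
*even if it uses the law of $X$.*

Let $L=\Gamma^{-1}$ and $\mathcal E(u)=\langle Lu,u\rangle$. Let $\Pi g$ minimize $\mathcal E$ among the functions equal to $g$ on $S$. Then
$$v(g):=\mathcal E(\Pi g)=\sup_{\operatorname{supp}f\subset S}\frac{\langle g,f\rangle^2}{\langle\Gamma f,f\rangle}.$$
The Fisher information in direction $f$ is $\langle\Gamma f,f\rangle/\sigma^2$. Thus $\sigma^2v(g)$ is the information bound for $\int g\beta$ when $\mathcal T$ is known. It is strictly smaller than the bound in the unrestricted model unless $\Pi g=g$ on all of $[0,1]$.

**Theorem 2.** *Assume $A_1$–$A_4$.*

(i) *If $g\in C_c^\infty(\mathbb R)$ does not vanish identically on $S$, then*
$$\sqrt n\,\langle g,\mu^*-\beta\rangle\xrightarrow{\mathcal D}N\{0,\sigma^2v(g)\}.$$

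(ii) *Let $t_0$ be interior to $S$ and let $g=J_b(\cdot-t_0)$, where $J\in C_c^\infty$, $\int J=1$, $b\to0$, and $b\ge h^{1-c_1}$ for some $c_1\in(0,1)$. Then*
$$(nb^{2s+1})^{1/2}\langle g,\mu^*-\beta\rangle\xrightarrow{\mathcal D}N\Big\{0,\ \frac{\sigma^2a(t_0)}{2\pi}\int|\omega|^{2s}|\hat J(\omega)|^2d\omega\Big\}.$$
*If also $b^{2s+1}=o(h)$, the single fit $\hat\mu_\lambda$ may replace $\mu^*$.*

(iii) *Fix $m\ge1$. Compute $\mu^*_1,\dots,\mu^*_m$ as in Section 2.2, with the same $\hat S$, each after adding fresh independent $N(0,1)$ variables to the responses. Let $\hat\sigma^2$ be the mean squared residual of $\hat\mu_\lambda$. For $g$ as in* (i) *or* (ii),
$$\frac{\langle g,\mu^*-\beta\rangle}{\hat\sigma\{m^{-1}\sum_l\langle g,\mu^*_l-\mu^*\rangle^2\}^{1/2}}\xrightarrow{\mathcal D}t_m .$$

In (ii) and (iii), the local average $\langle g,\beta\rangle$ may be replaced by $\beta(t_0)$ under the usual undersmoothing conditions: $\beta$ is Hölder of order $r>\alpha$ near $t_0$, $J$ has order at least $r$, and $nb^{2r+2s+1}\to0$. Part (iii) gives confidence intervals without estimating $\Gamma^{-1}$. It follows the idea of the cheap bootstrap of Lam (2022).

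The second stage can sometimes be omitted. Condition $A_5$ requires the interpolant $\Pi(\operatorname{sign}\beta)$ to stay inside $(-1,1)$ on $\mathcal T$, with a margin. It is a continuum form of the irrepresentable condition of Zhao and Yu (2006).

**Theorem 3.** *Assume $A_1$–$A_5$. For the given $\beta$, Theorem 1*(i) *and Theorem 2 remain true when* (2.2) *is replaced by $w\equiv1$, $N=[0,1]$.*

Finally, we allow $\beta$ to change sign away from the ends of its windows.

**Theorem 4.** *Assume $A_1$, $A_2$, $A_3'$ and $A_4$. The procedure of Section 2.3 finds the number of windows with probability tending to 1, and estimates every endpoint with error $O_p(h)$. The normal limits in Theorem 2*(i) *and* (ii) *hold for $\mu^*-\beta^\dagger$.*

## 4. Examples

A Matérn process of smoothness $\nu>0$ satisfies $A_1$ with $s=\nu+1/2$. So does a stationary process with a positive rational spectral density of order $|\omega|^{-2s}$. The condition is preserved under multiplication by a smooth positive function, under a smooth change of time with positive derivative, and under addition of an independent process with a smooth covariance. In particular, it covers Brownian motion started before time 0. Gaussian processes satisfy $A_2$.

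Consider the Markov case $Lu=-(au')'+qu$, with smooth coefficients bounded away from zero. Off $S$, the interpolant $\eta$ of the sign solves $(a\eta')'=q\eta$. The maximum principle gives $|\eta|<1$ there, and Hopf's lemma gives $\eta'\ne0$ at the endpoints. Thus $A_5$ holds for every arrangement of windows and signs. If $\beta$ leaves zero linearly, the unweighted Lasso with $\lambda\asymp n^{-2/5}$ locates the null region at the optimal rate $n^{-1/5}$.

To see the gain in efficiency, take the covariance $e^{-\theta|t-t'|}$ and one window of length $\ell$. Our estimator of the total effect $\int\beta$ has asymptotic variance $\sigma^2(1+\theta\ell/2)$. The information bound in the unrestricted model is $\sigma^2(1+\theta/2)$.

## 5. Concluding Remarks

In this model the resolution of the estimator is set by the penalty, and the knots only have to be fine enough. The fitted measure is spiky, so values of $\beta$ must be read from its local averages.

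The results have limits. The tuning uses $\alpha$ and $s$, all endpoints share the same $\alpha$, and the windows do not touch 0 or 1. Analytic predictors and discretely observed curves are not covered. The class $\mathcal B$ imposes no smoothness on $\beta/d^\alpha$; the results of Goldenshluger, Tsybakov, and Zeevi (2006) suggest that such smoothness would permit faster rates. We have not optimized the lower bound on $k$, and we have not studied finite-sample performance.

## Appendix: Assumptions and Proofs

### A.1. Notation and assumptions

Put
$$\nu=s-\tfrac12,\qquad \kappa=\tfrac12\min(\nu,1),\qquad \varepsilon=n^{-1/2}=h^{\alpha+s+1/2},\qquad M=h^{\alpha+2s}=\varepsilon h^\nu .$$
Let $\|\cdot\|_r$ be the norm of the Sobolev space $H^r(\mathbb R)$, and let $C^r_*=B^r_{\infty,\infty}$. Let $\Psi^r$ be the class of pseudodifferential operators whose symbols satisfy $|\partial_t^i\partial_\omega^jp|\le C_{ij}(1+|\omega|)^{r-j}$ on $\mathbb R^2$.

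**$A_1$:** $X$ is centered and continuous. Its covariance function is the restriction to $[0,1]^2$ of the kernel of a real symmetric $\Gamma\in\Psi^{-2s}$, $s>1/2$, with $\langle\Gamma f,f\rangle\ge c\|f\|_{-s}^2$. Moreover $\Gamma-a^{-1}(1-\partial^2)^{-s}\in\Psi^{-2s-1}$, where $\inf a>0$ and $a$ is bounded with all its derivatives.

**$A_2$:** For every $p<\infty$, the $L^p$ and $L^2$ norms are equivalent on the linear span of the variables $X(t)$.

**$A_3$:** $\beta\in\mathcal B$, defined by constants $\alpha>0$, $0<c_0<C_0$ and $0<\ell_0<1/3$ as follows. The support $S\subset(0,1)$ is a nonempty finite union of closed intervals. All components of $S$ and $\mathcal T$ have length at least $\ell_0$. On each window, $\beta$ is measurable, has a constant sign $\varsigma$, and satisfies $c_0d^\alpha\le|\beta|\le C_0d^\alpha$.

**$A_3'$:** $S$ is as in $A_3$, and $\beta$ is continuous with support $S$. On $S$, $|\beta|\le C_0d^\alpha$ everywhere, and $|\beta|\ge c_0d^\alpha$ where $d\le\ell_0/4$.

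**$A_4$:** $\lambda$ and $\delta$ are as in Section 2, and $n^{1/\kappa}\le k\le\infty$.

**$A_5$:** For $\eta_0\in C_c^\infty$ equal to $\varsigma$ near $S$, and some $c>0$, we have $1-|\Pi\eta_0|\ge cd^s$ on $\mathcal T$.

Write $\Omega=\mathbb R\setminus S$ and $S_\rho=\{t:\operatorname{dist}(t,S)\le\rho\}$. Extend $\varsigma$ to be locally constant near $S$. Fix $0<\gamma<\min(\alpha,\nu,1/2)$ and put
$$G(t)=(1+d(t)/h)^\gamma .$$
Constants depend on $\beta$ only through the constants in the conditions, and $n$ is always taken large.

We use the following standard facts (Taylor (1991)). An operator in $\Psi^r$ lowers the index of Sobolev, Zygmund and Besov spaces by $r$. Its commutator with a smooth function having bounded derivatives lies in $\Psi^{r-1}$. Its kernel is smooth and rapidly decreasing away from the diagonal, and is $O(|t-t'|^{-1-r})$ if $r>-1$. These bounds are uniform over bounded sets of symbols.

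An element of $\Psi^r$ that is an isomorphism from $H^{r/2}$ to $H^{-r/2}$ has its inverse in $\Psi^{-r}$ (Beals (1977)). Hence
$$L-a(1-\partial^2)^s\in\Psi^{2s-1}. \tag{A.1}$$
The form $\mathcal E(u,u')=\langle Lu,u'\rangle$ is an equivalent inner product on $H^s$, with reproducing kernel $\Gamma_t=\Gamma(t,\cdot)$. The map $\Pi$ is the orthogonal projection onto $H_S$, the closed span of $\{\Gamma_t:t\in S\}$. The orthogonal complement consists of the functions vanishing on $S$. By translation and mollification, $C_c^\infty(\Omega)$ is dense in that complement. So $u\in H_S$ exactly when $Lu$ is supported in $S$.

Let $\theta_j$, $j\ge1$, be the endpoints of the windows. Fix smooth cutoffs $\chi_j$, equal to 1 near $\theta_j$ and supported within $\ell_0/4$ of it. Fix $\chi_0$, supported at a positive distance from $S$, such that $\sum_{j\ge0}\chi_j=1$ near $\bar\Omega$.

### A.2. Scaling, boundary behavior and the certificate

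**Lemma 1.** *Let $0<\rho\le1$.*

(a) *In the variable $x=t/\rho$, we have $\rho^{2s}L=L'+L''$. Here $L'$ lies in a bounded subset of $\Psi^{2s}$ and has its kernel supported in $|x-x'|\le1$. The kernel of $L''$ is bounded by $C(1+|x-x'|)^{-1-2s}$.*

(b) *Fix $\zeta\in C_c^\infty$ and $R\ge1$. Suppose that $u\in H^s$ vanishes on an interval of length $\rho$ within distance $R\rho$ of $t$, or that $\rho\ge1/R$. Then*
$$\|\zeta\,u(t+\rho\,\cdot)\|_s+\|u(t+\rho\,\cdot)\|_{C^\kappa[-1,1]}\le C\rho^\nu\|u\|_s .$$

*Proof.* (a) The derivatives of the rescaled symbol that have order $j$ in $\omega$ are $O\{(\rho+|\omega|)^{2s-j}\}$. Split the symbol smoothly at $|\omega|\asymp1$. The high-frequency part is bounded in $\Psi^{2s}$. A dyadic decomposition gives the stated kernel bound for the low-frequency part. Move the rapidly decreasing off-diagonal part of the first kernel into $L''$.

(b) The case $\rho\ge1/R$ is immediate. Otherwise, normalize so that $\rho^\nu\|u\|_s=1$. Then $\tilde u=u(t+\rho\,\cdot)$ has a bounded homogeneous $H^s$ seminorm. Its high-frequency part is bounded in $H^s$. Its low-frequency part has bounded derivatives of every order at least $\lceil s\rceil$. On bounded sets, that part is therefore a polynomial of degree less than $\lceil s\rceil$ plus a function with bounded derivatives of all orders, including order zero. The polynomial is bounded on the unit interval where $\tilde u=0$, so its coefficients are bounded. Finally, $H^s\subset C^\kappa$. ∎

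For $J\in C_c^\infty$, part (a) gives
$$|L\{J_\rho(\cdot-t)\}(t')|\le C(\rho+|t-t'|)^{-1-2s}. \tag{A.2}$$

The next proof is the classical Wiener–Hopf argument; see Eskin (1981) and Grubb (2015).

**Lemma 2.** *Let $u\in H^s$ vanish on $S$, and let $Lu=f$ on $\Omega$ for some $f\in H^{1-s}(\mathbb R)$. Then*
$$\sup_\Omega\frac{|u|}{\min(d,1)^s}+\|u\|_{C^s_*}+\|u\|_{s+1/4}\le C\|f\|_{1-s}.$$

*Proof.* Testing the equation with $u$ gives $\|u\|_s\le C\|f\|_{-s}$. Hence $f_j=\chi_jf+[L,\chi_j]u$ satisfies $\|f_j\|_{1-s}\le C\|f\|_{1-s}$. Since $L(\chi_0u)=f_0$, the piece $\chi_0u$ is controlled in $H^{s+1}$, which suffices.

For $j\ge1$, take coordinates in which $\theta_j=0$ and the window lies to the left. Then $\chi_ju$ is supported in $[0,\infty)$, and $L(\chi_ju)=f_j$ on $(0,\infty)$. By (A.1),
$$L=(1-\partial)^s(a+Q)(1+\partial)^s,\qquad Q\in\Psi^{-1}. \tag{A.3}$$
The operators $(1+\partial)^{\pm s}$ preserve support in $[0,\infty)$, and $(1-\partial)^{\pm s}$ preserve support in $(-\infty,0]$. Thus $z=(1+\partial)^s(\chi_ju)\in L^2$ is supported in $[0,\infty)$, and
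$$az=(1-\partial)^{-s}f_j-Qz\quad\text{on }(0,\infty).$$
The right side is controlled in $H^1(\mathbb R)$. So $z$ is controlled in $L^\infty$ and in $H^{1/4}(\mathbb R)$. All three bounds follow from
$$\chi_ju(t)=(1+\partial)^{-s}z(t)=c_s\int_0^t(t-x)^{s-1}e^{-(t-x)}z(x)\,dx,\qquad t>0. \qquad ∎$$

Call a pair $(w,N)$ *regular* if $S_{\delta/2}\subset N\subset[0,1]$, $\|w\|_{C^\kappa(N)}\le C$, and $\delta^s\le\min w\le\max w\le2\min w$. Call it *certified* if, in addition, there is $\eta\in H_S$ with
$$\eta=\varsigma w\ \text{ on }S,\qquad \|\eta\|_{C_*^s}\le C,\qquad w-|\eta|\ge cd^s\ \text{ on }N\setminus S. \tag{A.4}$$
The pair $(1,[0,1])$ is regular. Under $A_5$ it is certified, by Lemma 2 applied to $\eta_0-\Pi\eta_0$.

**Lemma 3.** *Suppose that $\hat S$ consists of one closed subinterval of each window, with endpoints within $\delta/2$ of the true ones. Then the pair* (2.2) *is certified, with constants not depending on $\hat S$.*

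*Proof.* Regularity is clear. Let $p(t)=t_+^s\chi(t)$, where $\chi$ is a cutoff equal to 1 near 0 and supported in $[-\ell_0/4,\ell_0/4]$. The function $p-t_+^se^{-t}$ lies in $H^{s+1}$, and $(1+\partial)^s(t_+^se^{-t})$ is a multiple of $e^{-t}1(t>0)$. Hence $z_0=(1+\partial)^sp$ lies in $L^2\cap L^\infty$ and agrees on $(0,\infty)$ with a function in $H^1(\mathbb R)$. In particular, $p\in C^s_*$.

For a right endpoint $\theta_j$ with estimate $\hat\theta_j\le\theta_j$, put
$$q_j=p(\cdot-\hat\theta_j)-p(\cdot-\theta_j).$$
Use the mirror image at left endpoints. By continuity of translations, $(1+\partial)^sq_j$ is $o(1)$ in $L^2$, and it agrees on $(\theta_j,\infty)$ with a function that is $o(1)$ in $H^1$. By (A.3), $Lq_j$ agrees on $(\theta_j,\infty)$ with a distribution that is $o(1)$ in $H^{1-s}$. The same is true on the rest of $\Omega$, which lies at a fixed distance from $\operatorname{supp}q_j$.

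The function $\eta_1=\delta^s\eta_0+\sum_j\varsigma(\theta_j)q_j$ equals $\varsigma w$ on $S$. Put $\eta=\Pi\eta_1$ and $u=\eta_1-\eta$. Since $Lu=L\eta_1$ on $\Omega$, Lemma 2 gives $|u|\le o(1)d^s$ and $\|u\|_{C_*^s}=o(1)$. On $N\setminus S$ we have $\varsigma\eta_1=w-d^s\ge\delta^s$ and $d\le\delta$. Therefore $0\le\varsigma\eta\le w-d^s/2$ there. ∎

### A.3. The main estimate

The following deterministic result turns a one-sided bound into a two-sided bound of the same size.

**Proposition 1.** *Let $\beta\in\mathcal B$ and $A\ge1$. Let $V\in H^s$ satisfy $LV=\beta+f-\mu$, where $\mu$ is a finite signed measure. Suppose that*

(a) *the measure $V\mu$ is nonnegative;*

(b) *$\varsigma V\le AMG$ and $|V|\le Ah^\alpha$ on $S$;*

(c) *$|f|\le Ah^\alpha G$ on $S$, and $|f|\le Ah^\alpha(1+d/h)^{\gamma-2s}$ on $\Omega$.*

*Then, for small $h$ and a constant $C$ depending on $A$,*
$$|V|\le CMG\ \text{ on }S,\qquad \|\psi V\|_s\le C\varepsilon,\qquad |V|\le C\varepsilon(h+d)^\nu\ \text{ on }\Omega. \tag{A.5}$$
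*Here $\psi$ is a smooth cutoff at scale $h$, equal to 1 within $3h$ of $\Omega$ and to 0 beyond $4h$.*

*Proof.* **Step 1: a local energy inequality.** Fix $t_0\in S$, and put $d_0=d(t_0)$ and $D(t)=\operatorname{dist}(t,\Omega\cup\{t_0\})$. Suppose that, for some $m>0$ and $0<\ell\le1/6$,
$$|V|\le m(1+D/\ell)^\gamma\quad\text{on }S. \tag{A.6}$$
For $\ell\le\rho\le1$, choose $\psi_\rho$ with values in $[0,1]$, equal to 1 on $\{D\le3\rho\}$ and to 0 on $\{D\ge4\rho\}$, with $j$th derivative $O(\rho^{-j})$. Put
$$F(\rho)=\mathcal E(\psi_\rho V),\qquad m_\rho=m(\rho/\ell)^\gamma,\qquad G_\rho=\{1+(d_0+\rho)/h\}^\gamma,$$
$$\Lambda(\rho)=m_\rho^2\rho^{-2\nu}+\rho MG_\rho(d_0+\rho)^\alpha+\rho m_\rho h^\alpha G_\rho+\varepsilon^2(1+\rho/h)^{2\nu}.$$
We claim that
$$F(\ell)+\int_S\psi_\ell^2|V||\beta|\le C\Lambda(\ell). \tag{A.7}$$

The function $\psi_\rho V$ vanishes on $S$ outside boundedly many intervals of length $O(\rho)$. Lemma 1(b), at scale $\min(\rho+d,1)$, therefore gives
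$$|V|\le C(\rho+d)^\nu F(\rho)^{1/2}\quad\text{on }\Omega. \tag{A.8}$$

By (a), $\mathcal E(V,\psi_\rho^2V)\le\int\psi_\rho^2V(\beta+f)$. On $S$ we have $V\beta=\{2(\varsigma V)_+-|V|\}|\beta|$. The set $S\cap\operatorname{supp}\psi_\rho$ has measure $O(\rho)$, and $d\le d_0+4\rho$ on it. On $\Omega$, (c), (A.8) and $\gamma<\nu$ give
$$\int_\Omega|Vf|\le C\varepsilon(1+\rho/h)^\nu F(\rho)^{1/2}.$$
Using (b), (c) and (A.6) on $S$, we obtain
$$\mathcal E(V,\psi_\rho^2V)+\int_S\psi_\rho^2|V||\beta|\le\tfrac14F(\rho)+C\Lambda(\rho). \tag{A.9}$$

By symmetry of $L$,
$$F(\rho)-\mathcal E(V,\psi_\rho^2V)=-\tfrac12\langle[\psi_\rho,[\psi_\rho,L]]V,V\rangle .$$
Measure lengths in units of $\rho$, which multiplies this expression by $\rho^{2\nu}$, and apply Lemma 1(a).

The double commutator with $L'$ has order $2s-2$, and its kernel is supported in $\{2\le D\le5\}^2$. Let $\zeta$ be a cutoff equal to 1 near $\{2\le D\le5\}$ and supported in $\{1\le D\le6\}\subset S$. By interpolation, for any $\vartheta>0$ this term is at most
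$$C\|\zeta V\|_{s-1}^2\le\vartheta\|\zeta V\|_s^2+C_\vartheta m_\rho^2 .$$
Since $\zeta V=\zeta\psi_{2\rho}V$, Lemma 1(b) gives $\|\zeta V\|_s^2\le C\rho^{2\nu}F(2\rho)$.

The double commutator with $L''$ has a kernel that vanishes unless one point has $D<4$ and the other has $D>3$. Integrate first over the second point, which lies in $S$, using (A.6). This term is then at most
$$Cm_\rho\int_{D(x)<4}|V(x)|\{1+\operatorname{dist}(x,S)\}^{\gamma-2s}dx\le Cm_\rho^2+Cm_\rho\,\rho^\nu F(\rho)^{1/2},$$
by (A.6), (A.8) and $\gamma<\nu$.

Return to the original units and combine these bounds with (A.9). For every $\vartheta>0$,
$$\tfrac12F(\rho)+\int_S\psi_\rho^2|V||\beta|\le\vartheta F(2\rho)+C_\vartheta\Lambda(\rho).$$
If $\rho\ge1/6$, then $\psi_\rho\equiv1$, the commutator vanishes, and the term $\vartheta F(2\rho)$ is absent. Also $\Lambda(2\rho)\le2^q\Lambda(\rho)$, where $q$ depends only on $\alpha$ and $s$. Take $\vartheta=2^{-q-2}$ and iterate over $\rho=\ell,2\ell,4\ell,\dots$. This proves (A.7).

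**Step 2: the worst point.** Let $\tau\in(0,1)$ be small, and put $K=\tau^{-2/(\alpha-\gamma)}$. In this step $C$ and $c$ do not depend on $\tau$. Define
$$\mathcal M(r)=\max_S\frac{|V|}{(1+d/r)^\gamma}.$$
Suppose that $\mathcal M(Kh)>\tau(Kh)^{\alpha+2s}$. The function $\mathcal M$ is continuous and at most $Ah^\alpha$. So there is $r>Kh$ with $\mathcal M(r)=\tau r^{\alpha+2s}$, and $r\to0$ as $h\to0$.

Let $t_0$ attain the maximum defining $\mathcal M(r)$, and put
$$m=|V(t_0)|=\tau r^{\alpha+2s-\gamma}(d_0+r)^\gamma,\qquad \ell=r(1+d_0/r)^{(\gamma-\alpha)/(2s)}.$$
Then
$$\ell\le r,\qquad d_0+\ell\ge c(d_0+r),\qquad m=\tau(d_0+r)^\alpha\ell^{2s}.$$
Since $d\le d_0+D$ on $S$, (A.6) holds. The choice of $K$ gives
$$MG_\ell\le C\tau m,\qquad h^\alpha G_\ell\le C\tau(d_0+r)^\alpha .$$
Hence the second and third terms of $\Lambda(\ell)$ are at most $Cm^2\ell^{-2\nu}$.

So is the fourth. If $\ell\le h$, then $\varepsilon=Mh^{-\nu}\le Cm\ell^{-\nu}$. If $\ell>h$, then $\varepsilon(\ell/h)^\nu\le h^\alpha\ell^{\nu+1}\le Cm\ell^{-\nu}$. Thus (A.7) yields
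$$F(\ell)\le Cm^2\ell^{-2\nu},\qquad \int_S\psi_\ell^2|V||\beta|\le C\tau\,m\ell(d_0+r)^\alpha .$$

By the first bound and Lemma 1(b), $V(t_0+\ell\,\cdot)/m$ is bounded in $C^\kappa[-1,1]$. So $|V|\ge m/2$ within distance $c\ell$ of $t_0$. Since $|\beta|\ge c_0d^\alpha$, the integral in the second bound is at least $cm\ell(d_0+r)^\alpha$. This is a contradiction when $\tau$ is small enough.

Fix such a $\tau$. Then $\mathcal M(Kh)\le\tau(Kh)^{\alpha+2s}$, which gives the first bound in (A.5). Now apply Step 1 with $t_0$ an endpoint, $\ell=h$, and $m$ a large multiple of $M$. In that case $\Lambda(h)=O(\varepsilon^2)$, and (A.7) and (A.8) give the other two bounds. ∎

### A.4. The stochastic terms

Let $P_n$ be the empirical mean and $P$ the expectation. Define $X[\Gamma_t]=X(t)$ for $t\in[0,1]$, and extend $X[\cdot]$ linearly and isometrically, so that $PX[u]^2=\mathcal E(u)$.

Fix an even $\varphi\in C_c^\infty(-1,1)$ with integral 1 whose moments of orders $1,\dots,\lceil2s\rceil$ vanish. For $t\in[0,1]$, put
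$$X^{(1)}(t)=X[\Pi\varphi_h(\cdot-t)],\qquad X^{(2)}(t)=X[\Pi(\Gamma_t-\Gamma_t*\varphi_h)],\qquad X^{(3)}(t)=X[\Gamma_t-\Pi\Gamma_t].$$
Then $X^{(1)}$ vanishes off $S_h$, $X^{(3)}$ vanishes on $S$, and
$$X=\Gamma X^{(1)}+X^{(2)}+X^{(3)}\quad\text{on }[0,1]. \tag{A.10}$$
We use continuous versions, which exist by the proof below. Define
$$Z_j(t)=|P_neX^{(j)}(t)|+\sup_{t'}|(P_n-P)X(t')X^{(j)}(t)|.$$

**Lemma 4.** *For $A\ge1$, the following hold with probability at least $1-C/A$:*
$$P_ne^2+P_n\|X\|_{C^\kappa}^2\le A,\qquad \|P_neX\|_\infty+\sup_{t,t'}|(P_n-P)X(t)X(t')|\le A\varepsilon,$$
$$Z_1\le Ah^\alpha G,\qquad Z_2\le AMG,\qquad Z_3\le A\varepsilon(h+d)^\nu G\quad\text{on }[0,1].$$

*Proof.* Point masses are bounded in $B^{-1/2}_{2,\infty}$, so $\Gamma_t$ is bounded in $B^{s+\nu}_{2,\infty}$. Likewise, for $0<\kappa'<2\kappa$, the difference $\Gamma_t-\Gamma_{t'}$ has norm $O(|t-t'|^{\kappa'})$ in $B^{s+\nu-\kappa'}_{2,\infty}$. By $A_2$, the increments of $X$ are $O(|t-t'|^{\kappa'})$ in every $L^p$. The first line now follows from Rosenthal's inequality, Kolmogorov's continuity theorem and Markov's inequality.

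Say that a field has size $m$ on an interval of length $\rho$ if its standard deviation there is $O(m)$ and its increments have standard deviation $O\{m(|t-t'|/\rho)^\kappa\}$.

* On intervals of length $h$, $X^{(1)}$ has size $h^{-s-1/2}$, by scaling.
* On the same intervals, $X^{(2)}$ has size $h^\nu$, by the Besov bounds and the vanishing moments.
* On an interval of length $\rho$ adjacent to an endpoint, $X^{(3)}$ has size $\rho^\nu$. This follows from Lemma 1(b), because $\Gamma_t-\Pi\Gamma_t$ represents evaluation at $t$ on the functions vanishing on $S$.

If $X^{(j)}$ has size $m$ on $I$, the same inequalities show that $\sup_IZ_j/(\varepsilon m)$ has bounded moments of every order $p$. For $j=1,2$, cover $[0,1]$ by intervals of length $h$. Boundedly many of them lie at distance about $ih$ from the boundary of $S$, so the failure probability is at most $C\sum_{i\ge1}(Ai^\gamma)^{-p}$. For $j=3$, use the lengths $2^ih$, which gives $C\sum_{i\ge0}(A2^{i\gamma})^{-p}$. Take $p>1/\gamma$. ∎

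This event depends on $\beta$ only through $S$. From now on we work on it, and constants may depend on $A$. The resulting bounds are deterministic. They hold simultaneously for all pairs $(w,N)$ under consideration, so those pairs may depend on the data.

**Lemma 5.** *Let $\hat\mu$ solve* (2.1) *for a regular pair, and put $\Delta=\beta-\hat\mu$. Then $\|\Delta\|_{TV}\le C$ and $P_n\langle X,\Delta\rangle^2+\|\Delta\|_{-s}^2\le C\lambda$.*

*Proof.* If $k=\infty$, compare $\hat\mu$ with $\beta$. Otherwise, compare it with the spline obtained by moving the mass of $\beta$ on each knot interval to a B-spline covering that interval. This changes $\langle X_i,\beta\rangle$ by at most $C\|X_i\|_{C^\kappa}/n$. In both cases,
$$\tfrac12P_n\langle X,\Delta\rangle^2+\lambda(\min w)\|\hat\mu\|_{TV}\le A\varepsilon\|\Delta\|_{TV}+2\lambda(\min w)\int|\beta|+C/n .$$
Since $\varepsilon=o(\lambda\delta^s)$, the bounds on $\|\Delta\|_{TV}$ and $P_n\langle X,\Delta\rangle^2$ follow. Finally, $\langle\Gamma\Delta,\Delta\rangle\le P_n\langle X,\Delta\rangle^2+C\varepsilon$. ∎

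Applied to $\tilde\mu$, Lemma 5 shows that $\|(\tilde\mu-\beta)*\Phi_{\delta^2}\|_\infty$ is smaller than any power of $\delta$. Off $S$ we have $|\beta*\Phi_{\delta^2}|\le C\delta^{2\alpha}$. On $S\cap\{d\ge\delta/2\}$ we have $|\beta*\Phi_{\delta^2}|\ge c\delta^\alpha$. So $\hat S$ satisfies the hypothesis of Lemma 3.

It therefore suffices to prove Theorem 1(i) and Theorem 2 for an arbitrary certified pair. This also proves Theorem 3.

### A.5. Proof of Theorem 1

**Part (i).** Let $\hat\mu=\hat\mu_\lambda$; the argument is the same for $2\lambda$. Write $\hat\mu=\mu^+-\mu^-$, splitting by the signs of the coefficients, or by the Jordan decomposition if $k=\infty$. Put
$$y(t)=P_n\{(Y-\langle X,\hat\mu\rangle)X(t)\}.$$
The function $y$ is bounded in $C^\kappa$, and $k^{-\kappa}\le1/n\le M$. The optimality conditions for (2.1) therefore give
$$|y|\le\lambda w+CM\ \text{ on }S,\qquad \pm y\ge\lambda w-CM\ \text{ on }\operatorname{supp}\mu^\pm. \tag{A.11}$$

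Define
$$W_j(t)=P_neX^{(j)}(t)+\int(P_n-P)\{X(t')X^{(j)}(t)\}\,d\Delta(t').$$
Then $|W_j|\le CZ_j$, and (A.10) gives $y=\Gamma(\Delta+W_1)+W_2+W_3$.

Let $\eta$ be as in (A.4). The distribution $\xi=L\eta$ is supported in $S$ and bounded in $C_*^{-s}$. So $\xi_h=\xi*\varphi_h$ is supported in $S_h$, and $|\xi_h|\le Ch^{-s}$. The part of $\xi-\xi_h$ at frequency $2^i$ is uniformly $O[2^{is}\min\{1,(2^ih)^{2s}\}]$. Applying $\Gamma$ and summing over $i$ gives $|\eta-\Gamma\xi_h|\le Ch^s$.

Put $U=\Gamma(\Delta+W_1-\lambda\xi_h)\in H^s$. Since $\lambda h^s\asymp M$, we have shown that
$$|y-\lambda\eta-U|\le CMG+C\varepsilon(h+d)^\nu G\,1_\Omega\quad\text{on }[0,1]. \tag{A.12}$$
For $d\ge h$,
$$\frac{\varepsilon(h+d)^\nu G}{\lambda d^s}\le C(d/h)^{\gamma-1/2}. \tag{A.13}$$
By (A.4) and (A.11)–(A.13), there is a constant $K_1\ge2$ such that $\pm U\ge0$ on $\operatorname{supp}\mu^\pm\setminus S_{K_1h}$.

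To obtain the same signs near $S$, put
$$R=C_1M\,(G1_{S_{3K_1h/2}})*\Phi_h,\qquad V=U+\varsigma R .$$
The function $R$ is supported in $S_{2K_1h}$ and satisfies $|R^{(j)}|\le Ch^{-j}MG$. If $C_1$ is large, then on $S_{K_1h}$ it exceeds the sum of the error terms in (A.11) and (A.12).

We verify the hypotheses of Proposition 1, with $\mu=\hat\mu$ and $f=W_1-\lambda\xi_h+L(\varsigma R)$.

For (a), only $S_{2K_1h}$ remains to be considered. On the support of the part of $\hat\mu$ with sign $\varsigma$, the choices of $K_1$ and $C_1$ give $\varsigma V\ge0$. For the part with the opposite sign, note that $\varsigma\eta\ge0$ on $S_{2K_1h}$, because $\eta$ is uniformly Hölder and $w\ge\delta^s$. On the support of that part, therefore,
$$\varsigma V\le-\lambda\delta^s+C\lambda h^{s-\gamma}<0 .$$
Hence $V\hat\mu\ge0$.

Condition (b) follows from (A.11) and (A.12), since $\eta=\varsigma w$ on $S$. Condition (c) follows from the bounds on $W_1$ and $\xi_h$, and from Lemma 1(a) at scale $h$ applied to $\varsigma R$.

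Thus (A.5) holds for $V$. It also holds for $U$, by the bounds on $R$. Together with (A.12), it gives
$$|y-\lambda\eta|\le C\varepsilon(h+d)^\nu G\quad\text{on }N\setminus S.$$
By (A.4), (A.11) and (A.13), there is then a constant $K_2\ge1$ with
$$\operatorname{supp}\hat\mu\subset S_{K_2h}. \tag{A.14}$$

Conversely, take $t\in S$ with $d(t)\ge2h$, and let $g=\Phi_h(\cdot-t)$. By (A.5), $|V(t')|\le CMG(t)(1+|t-t'|/h)^\nu$ for all $t'$. So (A.2) gives
$$|\langle g,\hat\mu-\beta\rangle|=|\langle g,f\rangle-\langle Lg,V\rangle|\le Ch^\alpha G(t).$$
On the other hand, $|\langle g,\beta\rangle|\ge cd(t)^\alpha$. As $\gamma<\alpha$, the support of $\hat\mu$ meets $[t-h,t+h]$ whenever $d(t)/h$ exceeds a constant.

The last display and (A.14) pass to $\mu^*$ by linearity. Both Hausdorff distances are thus at most $Ch$ on an event of probability at least $1-C'/A$, where $C'$ does not depend on $A$. Part (i) follows, since $h=o(\delta)$.

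**Part (ii).** Take $S=[1/3,2/3]$ and $\beta=\bar c\,d^\alpha1_S$, with $c_0<\bar c<C_0$. For $1<R_1<R_2$, put
$$\chi(x)=\bar c\{(x+1)_+^\alpha-x_+^\alpha\}1(x\le R_1)+p(x/R_2)1(R_2\le x\le2R_2).$$
Here $p$ is the polynomial of degree at most $\lceil s\rceil$ that makes the moments of $\chi$ of orders $0,\dots,\lceil s\rceil$ vanish. For fixed $R_1$, its coefficients are $O(1/R_2)$.

Choose $R_1$, and then $R_2$, large. For large $n$, the function $\beta'=\beta+h^\alpha\chi\{(\cdot-1/3)/h\}$ lies in $\mathcal B$ and has support $[1/3-h,2/3]$. The Kullback–Leibler divergence between the two samples is
$$\frac n{2\sigma^2}\langle\Gamma(\beta'-\beta),\beta'-\beta\rangle\le Cnh^{2\alpha+2s+1}\int|\omega|^{-2s}|\hat\chi(\omega)|^2d\omega\le C.$$
The two error probabilities of any test therefore sum to at least $e^{-C}/2$ (Tsybakov (2009)). The two supports are at Hausdorff distance $h$, which proves part (ii). ∎

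### A.6. Proof of Theorem 2

In case (i), put $b=1$. In case (ii), choose $\gamma<c_1\nu$. In both cases $\int|Lg|\le Cb^{-2s}$, by (A.2). Also, on a fixed neighborhood of $\bar\Omega$, $Lg$ agrees with a function bounded in $H^{1-s}$. Lemma 2 therefore applies to $u=g-\Pi g$, with a bounded right side. In particular,
$$v(g)=\mathcal E(g)-\mathcal E(u)\asymp b^{-2s-1}.$$

We first show that
$$\mathcal E(U,g)=o(\varepsilon b^{-s-1/2}). \tag{A.15}$$
For a function $z$ supported near $\bar\Omega$, define $T_\rho z$ by keeping $\chi_0z$ and translating each $\chi_jz$ by $\rho$, away from its window. Then
$$\|z-T_\rho z\|_{r-1/4}\le C\rho^{1/4}\|z\|_r .$$

Put $u'=T_{K_2h}u$. By (A.14), $u'$ vanishes on the support of the measure $LU$, so $\mathcal E(U,u')=0$. With $\psi$ as in (A.5),
$$\mathcal E(U,g)=\mathcal E(\psi U,\Pi g)+\mathcal E(\psi U,u-u')+\langle(1-\psi)U,L(g-u')\rangle .$$

For the first term, $T_{4h}(\psi U)$ vanishes on $S$ and is thus orthogonal to $\Pi g$. The term equals $\langle\psi U-T_{4h}(\psi U),Lg-Lu\rangle$. The first factor is $O(\varepsilon h^{1/4})$ in $H^{s-1/4}$. Near its support, the second factor agrees with a distribution bounded in $H^{1/4-s}$. So the first term is $O(\varepsilon h^{1/4})$.

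The second term is also $O(\varepsilon h^{1/4})$, because $u$ is bounded in $H^{s+1/4}$.

For the third term, $u'$ is supported in $\Omega$ and $|u'|\le C\min(d,1)^s$. The kernel bound for $L$ then gives $|Lu'|\le Cd^{-s}$ on $S$. The function $(1-\psi)U$ is supported in $S\cap\{d\ge3h\}$, and by (A.5) it is $O(\varepsilon h^{\nu-\gamma})$. The third term is therefore at most
$$C\varepsilon h^{\nu-\gamma}\{b^{-2s}+h^{1-s}+\log(1/h)\}.$$
This is $o(\varepsilon b^{-s-1/2})$, because $h^{\nu-\gamma}b^{-\nu}\to0$ and $\gamma<\min(\nu,1/2)$. So (A.15) holds.

Since $LU=\Delta+W_1-\lambda\xi_h$, (A.15) says that
$$\langle g,\hat\mu_\lambda-\beta\rangle=\langle g,W_1\rangle-\lambda\langle g,\xi_h\rangle+o(\varepsilon b^{-s-1/2}). \tag{A.16}$$
With $\bar g=\Pi(g*\varphi_h)$, we have
$$\langle g,W_1\rangle=P_neX[\bar g]+\int(P_n-P)\{X(t)X[\bar g]\}\,d\Delta(t).$$

As $h=o(b)$, we have $\|\bar g-\Pi g\|_s=o(b^{-s-1/2})$. So $\bar g$ may be replaced by $\Pi g$ in the first term. In the second term, the integrand divided by $\varepsilon b^{-s-1/2}$ is tight in $C[0,1]$, by the moment argument of Lemma 4. By Lemma 5, $\langle z,\Delta\rangle\to0$ uniformly over $z$ in any compact subset of $C[0,1]$. The second term is thus $o_p(\varepsilon b^{-s-1/2})$.

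The function $\xi_h$ is the same for $\lambda$ and $2\lambda$, so the bias in (A.16) cancels in $\mu^*$. Since $A$ is arbitrary,
$$\langle g,\mu^*-\beta\rangle=\frac1n\sum_{i=1}^ne_iX_i[\Pi g]+o_p\big[\{v(g)/n\}^{1/2}\big]. \tag{A.17}$$
Each summand has variance $\sigma^2v(g)$, and $A_2$ gives Lyapunov's condition. Part (i) follows.

In case (ii), (A.1) and scaling give
$$b^{2s+1}v(g)\to\frac{a(t_0)}{2\pi}\int|\omega|^{2s}|\hat J(\omega)|^2d\omega .$$
Moreover, $\eta$ is bounded, and it is constant on a fixed neighborhood of $t_0$. So $\xi$ is bounded near $t_0$, and the bias in (A.16) is $O(\lambda)=O(\varepsilon h^{-1/2})$. This is negligible when $b^{2s+1}=o(h)$. Part (ii) follows.

For part (iii), apply (A.17) to each perturbed sample, whose errors are $e_i+e_{il}$. To the same accuracy, $\langle g,\mu_l^*-\mu^*\rangle$ equals $n^{-1}\sum_ie_{il}X_i[\Pi g]$. After division by $\{v(g)/n\}^{1/2}$, these $m$ sums and the sum in (A.17) converge jointly to independent normal variables with variances $1,\dots,1,\sigma^2$. Lemma 5 gives $\hat\sigma^2\to\sigma^2$ in probability. ∎

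### A.7. Proof of Theorem 4

The proof of Lemma 5 does not use the sign of $\beta$ or the lower bound on $|\beta|$. So, with probability tending to 1, the thresholded set lies in $S$ and reaches within $\delta/2$ of each endpoint. It is also $o(1)$-dense in $S$, because $\beta$ is continuous with support $S$. Hence $\hat S$ has one interval in each window, and its endpoints are labeled correctly.

Put $S^+=S\cup S^\dagger$, and let $d_+$ be the distance to its boundary. We compare $\beta$ and $\beta^\dagger$ on three parts of $S^+$.

* Within $\ell_0/4$ of a positive endpoint, $c_0d_+^\alpha\le\beta\le C_0d_+^\alpha$ and $0\le\beta^\dagger\le2C_0d_+^\alpha$.
* Within $\ell_0/4$ of a negative endpoint, $\beta^\dagger=2C_0d_+^\alpha$ and $|\beta|\le C_0d_+^\alpha$.
* Elsewhere, $\beta^\dagger=\{2+o(1)\}C_0d_+^\alpha$ and $|\beta|\le C_0d_+^\alpha$.

Thus $\beta+\beta^\dagger$ satisfies $A_3$, with support $S^+$, positive sign, and constants that do not depend on $n$. Relative to $S^+$, the set $S^\dagger$ satisfies the hypothesis of Lemma 3.

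Because of the rounding, $S^+$ takes one of boundedly many deterministic values. Intersect the events of Lemma 4 over these values. On the intersection, the bounds of Sections A.5 and A.6 hold simultaneously for all coefficient functions of the class having one of these supports. They therefore hold for the data-dependent function $\beta+\beta^\dagger$.

This locates the positive endpoints with error $O_p(h)$, and the negative ones follow by symmetry. It also gives (A.17) for $\mu^*-\beta^\dagger$, with $\Pi$ replaced by the projection $\Pi^+$ onto $H_{S^+}$.

Finally, $S\subset S^+\subset S_{2\delta}$, so $T_{2\delta}u$ vanishes on $S^+$. Hence
$$\|\Pi^+g-\Pi g\|_s=\|\Pi^+(u-T_{2\delta}u)\|_s\le C\delta^{1/4}\to0,$$
and (A.17) holds with $\Pi$ itself. ∎

## References

Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. *Ann. Statist.* **35**, 2536-2564.

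Beals, R. (1977). Characterization of pseudodifferential operators and applications. *Duke Math. J.* **44**, 45-57.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* **9**, 271-312.

Duval, V. and Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* **15**, 1315-1355.

Eskin, G. I. (1981). *Boundary Value Problems for Elliptic Pseudodifferential Equations.* American Mathematical Society, Providence.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350-372.

Grubb, G. (2015). Fractional Laplacians on domains, a development of Hörmander's theory of $\mu$-transmission pseudodifferential operators. *Adv. Math.* **268**, 478-528.

Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. *J. Comput. Graph. Statist.* **29**, 620-628.

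Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. *J. Roy. Statist. Soc. Ser. B* **78**, 637-653.

James, G., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083-2108.

Koltchinskii, V. and Minsker, S. (2014). $L_1$-penalization in functional linear regression with subgaussian design. *J. Éc. polytech. Math.* **1**, 269-330.

Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* **26**, 306-318.

Neumann, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**, 503-521.

Park, J., Ahn, J. and Jeon, Y. (2022). Sparse functional linear discriminant analysis. *Biometrika* **109**, 209-226.

Taylor, M. E. (1991). *Pseudodifferential Operators and Nonlinear PDE.* Birkhäuser, Boston.

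Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Machine Learning Research* **7**, 2541-2563.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25-50.

Zou, H. (2006). The adaptive LASSO and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
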